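\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{exmp}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}

\title{Approximability of Voting Power Bribery in\\ Delegative Simple Games on Complete Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
D'Angelo, Delfaraz and Gilbert introduced the problem of maximizing a voter's power in a delegative simple game by changing at most $k$ delegations. For a complete social network on $n$ voters, they obtained approximation ratios of $1/n!$ for the Shapley-Shubik index and $2^{1-n}$ for the Banzhaf measure. We show that the two measures behave very differently on such networks. For the Shapley-Shubik index, we give a polynomial-time algorithm with ratio $1/\mathrm{polylog}(n)$ for arbitrary weights and $k\ge3$. We also give, for every $k$, a $(1-\varepsilon)$-approximation that runs in quasi-polynomial time when the weights are polynomially bounded. Under the Exponential Time Hypothesis, no polynomial-time approximation scheme exists for such weights. For the Banzhaf measure, achieving ratio $n^{-c}$ is NP-hard for some constant $c>0$, even with polynomially bounded weights.
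\end{abstract}

\section{Introduction}

In a Weighted Voting Game (WVG), a coalition wins when its members' weights reach a quota. Liquid democracy adds a second ingredient: weight travels along chains of delegations. The Delegative Simple Games (DSG) of Zhang and Grossi~\cite{ZG} capture this by counting a voter only if her whole chain belongs to the coalition. A voter can then gain power by persuading others to redirect their delegations. D'Angelo, Delfaraz and Gilbert~\cite{DDG} asked whom she should persuade if she can afford only $k$ changes. Collecting as much weight as possible can be a poor strategy.

\begin{exmp}
Voters $r$ and $u$ have weight $h+1$ each. Voter $r$ votes herself, while $u$ delegates through a chain of $h$ further voters of weight $1$, the last of whom votes. The quota is $2h+2$, so a coalition wins iff both $r$ and $u$ are counted. If $r$ bribes the last voter of the chain, she accumulates all the weight. However, winning still requires unanimity, so her Shapley-Shubik index stays at $1/(h+2)$. If she bribes $u$, she accumulates less weight and her index becomes $1/2$.
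\end{exmp}

With weights in binary and delegations restricted by a social network, no approximation ratio is achievable in polynomial time unless $\mathrm{P}=\mathrm{NP}$~\cite{DDG}. For complete networks, where anyone may delegate to anyone, the same paper gives a greedy algorithm with ratio $1/n!$ for the Shapley-Shubik index and $2^{1-n}$ for the Banzhaf measure. It leaves better guarantees as an open problem.

\paragraph{Our contribution.}
All our results concern complete networks. Our algorithms are deterministic and relax neither the budget nor the quota. Let $W$ be the total weight.
\begin{itemize}
\item Shapley-Shubik bribery has a polynomial-time approximation with ratio $(\log n)^{-O(1)}$, for weights in binary and $k\ge3$ (Theorem~\ref{th:polylog}).
\item For every $k$, it has a $(1-\varepsilon)$-approximation running in time $\exp(\mathrm{poly}(\log W,1/\varepsilon))$ (Theorem~\ref{th:qptas}). This is a quasi-polynomial-time approximation scheme (QPTAS) whenever $W$ is quasi-polynomial in $n$, and in particular when every voter has one vote.
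\item Under the Exponential Time Hypothesis (ETH), it has no polynomial-time approximation scheme (PTAS), even for polynomially bounded weights. Unless $\mathrm{FPT}=\mathrm{W}[1]$, no constant ratio above $1/2$ is achievable in polynomial time for $W\le n^{\log\log n}$ (Theorem~\ref{th:noptas}).
\item Banzhaf bribery is NP-hard to approximate with ratio $n^{-c}$ for some $c>0$, even for polynomially bounded weights (Theorem~\ref{th:banzhaf}).
\end{itemize}

The algorithms rest on a dichotomy. Let voters leave the grand coalition at random times. The Shapley-Shubik index of $r$ measures how long she is needed to keep the coalition winning. If this period is short for every bribery, and $k$ is not too small, we show that the best bribery essentially maximizes a damped count of delegated weight. Otherwise an additive approximation suffices, and we obtain one from few Fourier coefficients. The Banzhaf measure looks at a single instant, at which winning may be exponentially unlikely. Our hardness proof encodes a constraint satisfaction problem in this rare event.

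\section{Related Work}

Zhang and Grossi~\cite{ZG} defined DSGs and axiomatized their Banzhaf measure. The bribery problems, and a pseudo-polynomial algorithm for both measures, are from~\cite{DDG}. We know of no later improvement of the ratios given there. Other work on changing delegations aims at the election's outcome~\cite{Alouf,Bentert}. The damped weight used below is a weighted form of the viscous democracy score of Boldi et al.~\cite{Boldi} and of the expected voting weight of Grossi et al.~\cite{Grossi}. Here its damping factor is determined by the game. For WVGs, the link between weight and Shapley-Shubik power through renewal theory is due to Neyman~\cite{Neyman}.

Our problems are also related to maximizing the probability that a sum of selected independent variables meets a threshold. Additive approximations are known for that problem, with a relaxed threshold~\cite{LD,LY} or, for suitable distributions, with an exact one~\cite{De}. They do not suffice here, because a bribe changes the dependencies between voters and the optimum can be small. We borrow from Li and Deshpande~\cite{LD} the idea of replacing the objective by a short exponential sum whose terms a dynamic program can track. We obtain that sum by the sampling argument of Bruck and Smolensky~\cite{BS}. Our reductions use Behrend's convexity trick~\cite{Behrend}, which plays a similar role in~\cite{ALW}.

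\section{Preliminaries}

\subsection{Delegative simple games}

There is a set $V$ of $n\ge2$ voters with positive integer weights $w_v$ of sum $W$, and an integer quota $q$ with $W/2<q\le W$. A \emph{delegation function} $d:V\to V$ has no cycles other than fixed points, which are called \emph{gurus}. It thus describes a rooted forest. The \emph{chain} of $v$ is the path from $v$ to her guru, both included. Her \emph{depth} $h(v)$ is the number of voters on it. The \emph{subtree} of $j$ consists of the voters whose chain contains $j$.

A voter is \emph{active} in a coalition $C$ if her chain lies in $C$. The coalition \emph{wins} if its active voters weigh at least $q$. Voter $r$ is a \emph{swing} for $C\subseteq V\setminus\{r\}$ if $C$ loses and $C\cup\{r\}$ wins. Let $\pi_r(p)$ be the probability of this event when each other voter joins $C$ independently with probability $p$. In Owen's form~\cite{Owen}, the delegative Banzhaf measure and Shapley-Shubik index are
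\[
DB_r=\pi_r(1/2),\qquad DS_r=\int_0^1\pi_r(p)\,dp .
\]
Both can be computed exactly in time polynomial in $W$~\cite{DDG}.

\subsection{The bribery problems}

\begin{center}
\fbox{\parbox{14cm}{
\emph{Problems}: \textbf{BMaxP} and \textbf{SMaxP} on complete networks\\
\emph{Input}: A DSG $(V,w,d,q)$, a voter $r$ and a budget $k\in\mathbb N$.\\
\emph{Feasible solution}: A delegation function that differs from $d$ on at most $k$ voters.\\
\emph{Objective}: Maximize $DB_r$ (\textbf{BMaxP}) or $DS_r$ (\textbf{SMaxP}).}}
\end{center}

We write $\OPT$ for the optimum. An algorithm has \emph{ratio} $\alpha\le1$ if it always returns a solution of value at least $\alpha\,\OPT$.

\subsection{A failure process}

Let the voters \emph{fail} at independent exponential times of mean $1$. A voter is \emph{alive} until she fails, hence with probability $p=e^{-s}$ at time $s$. Activity at time $s$ refers to the coalition of alive voters. If $G(s)$ is the probability that this coalition lies in a given upward-closed family, then $G$ is non-increasing and
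\begin{equation}\label{eq:nbu}
G(is)\le G(s)^i\qquad(i=1,2,\dots).
\end{equation}
This fact, familiar in reliability theory, holds because the alive set at time $is$ is distributed as the intersection of $i$ independent alive sets at time $s$.

\section{Properties of DS}\label{sec:prop}

\subsection{A normal form}

Let $a$ be on the chain of $r$, let $P_a$ be the part of this chain from $r$ to $a$, and let $S\subseteq V\setminus P_a$. The \emph{pair} $(a,S)$ is the solution in which $a$ is a guru, the voters of $S$ delegate to $r$, and the others follow $d$. Its \emph{cost} is $|S|$, plus one if $d(a)\ne a$. It is \emph{feasible} if its cost is at most $k$. We write $DS(a,S)$ for its value and $DS(S)$ for $DS(r,S)$.

\begin{lemma}\label{lem:normal}
Any feasible solution can be turned in polynomial time into a feasible pair without destroying a swing of $r$. Moreover, $DS(S)$ is monotone in $S$, and for \textbf{SMaxP} we have $\OPT\le\max_{|S|\le k+1}DS(S)$.
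\end{lemma}

\begin{proof}
If $r$ is a swing for $C$, her chain lies in $C\cup\{r\}$. Two moves therefore preserve this swing. Making a voter on her chain a guru changes nobody's activity in $C$ or in $C\cup\{r\}$. Redirecting to $r$ a voter off her chain deactivates nobody in $C\cup\{r\}$ and activates nobody in $C$; this is property MDD of~\cite{DDG}.

Given a solution, let $a$ be the first voter on the new chain of $r$ who is changed or is a guru. Make $a$ a guru and redirect all other changed voters to $r$. This gives a feasible pair. The second move also gives monotonicity. Finally, for $a\neq r$ the two moves give $DS(a,S)\le DS(S\cup\{a\})$.
\end{proof}

Fix a pair $(a,S)$, put $\ell=|P_a|$, and keep the voters of $P_a$ alive forever. Call a voter \emph{inside} if she is in the subtree of $r$, and \emph{outside} otherwise. Let $X(s)$ and $Y(s)$ be the active inside and outside weights at time $s$. These processes are independent and non-increasing, and
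\begin{equation}\label{eq:ds}
DS(a,S)=\int_0^\infty e^{-\ell s}\Pr[Y(s)<q\le X(s)+Y(s)]\,ds=A(a,S)-B(a,S),
\end{equation}
where
\[
A(a,S)=\int_0^\infty e^{-\ell s}\Pr[X(s)+Y(s)\ge q]\,ds,\qquad
B(a,S)=\int_0^\infty e^{-\ell s}\Pr[Y(s)\ge q]\,ds .
\]
The integrand of $A$ is the probability that $P_a$ is alive and the alive coalition wins. It satisfies~\eqref{eq:nbu} and is at least $e^{-ns}$. Hence $1/n\le A(a,S)\le1/\ell$.

For the pair $(r,S)$ we write $X_S$ and $Y_S$. Let $T=\inf\{s:Y_\emptyset(s)<q\}$. Either $T$ is identically $0$, or it has no atoms. Let $m$ be a median of $T$.

\begin{lemma}\label{lem:median}
Either $m=0$ or $(\ln2)/n\le m\le\ln4$. Moreover, $B(r,S)\le2m$, and $B(a,S)\le2m+DS(\{a\})$ for $a\ne r$.
\end{lemma}

\begin{proof}
If $T\not\equiv0$, then $e^{-ns}\le\Pr[T>s]\le We^{-s}/q\le2e^{-s}$, which bounds $m$. By~\eqref{eq:nbu}, $\Pr[T>im]\le2^{-i}$. Since $Y_S\le Y_\emptyset$, we get $B(r,S)\le\E T\le2m$. For $a\ne r$, a voter who is active and outside under $(a,S)$ is also active under $(r,\{a\})$, provided $P_a$ is alive. Thus $B(a,S)\le A(r,\{a\})=DS(\{a\})+B(r,\{a\})$.
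\end{proof}

To compare solutions when the weights are large, we round distributions as in approximate knapsack counting~\cite{GKM}.

\begin{lemma}\label{lem:eval}
$DS(a,S)$ can be computed within additive error $\eta$ in time polynomial in $1/\eta$ and the input length.
\end{lemma}

\begin{proof}
For fixed $p$, the laws of $Y$ and $X+Y$ are built along the forest by $O(n)$ shifts, convolutions and mixtures with a point mass at $0$. After each step, replace the law by the uniform law on $\Theta(n/\eta)$ equally spaced quantiles. The errors in the distribution functions at most add up. In the variable $p$, both $A$ and $B$ are integrals of monotone functions from $[0,1]$ to $[0,1]$, so $O(1/\eta)$ values of $p$ suffice.
\end{proof}

\subsection{Power near the critical time}\label{sec:critical}

In this subsection $m>0$ and all pairs have $a=r$. We rescale the weights and the quota so that $\max_vw_v=1$. Let $\Gamma\ge\Gamma_0\ln n$ be an integer, where $\Gamma_0$ is a sufficiently large absolute constant, and put $\delta=\Gamma^{-4}$.

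Take a grid of times spanning $[1/(4n),2.8]$ and contained in $(0,3]$, with consecutive ratios between $1+\delta/2$ and $1+\delta$. Choose it so that $e^{-t}$ is a rational of polynomial size at each grid point $t$. By~\eqref{eq:nbu}, $\Pr[m<T\le2m]\ge1/4$. At most $2/\delta$ intervals $(t,(1+\delta)t]$ cover $(m,2m]$. Hence some grid point $t\in[m/2,2m]$ satisfies
\begin{equation}\label{eq:window}
\Pr[t<T\le(1+\delta)t]\ge\delta/8 .
\end{equation}
We fix such a \emph{critical time} $t$. Our algorithms try all grid points.

In the forest of $(r,S)$, let $Z_j^S(s)$ be the active weight of the subtree of $j$ when $j$ is treated as a guru who never fails. Thus $Z_r^S=X_S$. Let $\rho_S(s)$ be the sum of $w_vh(v)$ over the active outside voters. This is the rate at which $Y_S$ decreases. Define
\[
\mu(S)=\E X_S(t),\qquad \lambda=\max_{j\in V}\E Z_j^\emptyset(t)\ge1,\qquad R=1+\E\rho_\emptyset(t)\le1+n^2 .
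\]
So $\mu(S)$ is the weight delegated to $r$, damped by $e^{-t}$ on each arc. The next two propositions are proved in the Appendix.

\begin{proposition}\label{pr:many}
Let $K\ge\Gamma^5$ be an integer and $\mu=\max_{|S|\le K}\mu(S)$. For each grid point, one can compute in time polynomial in $\Gamma$ and the input length a set $\hat S$ with $|\hat S|\le K-2$, such that the following holds at the critical time.
\begin{enumerate}
\item[(i)] If $\mu>Rt/\Gamma^{12}$, then $DS(\hat S)=\Omega(m/\Gamma^{22})$.
\item[(ii)] Otherwise, $DS(\hat S)$ and $\max_{|S|\le K}DS(S)$ both equal $(1\pm O(1/\Gamma))\,e^{-t}\mu/R$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{pr:two}
Some set $S$ with $|S|\le2$ satisfies $DS(S)\ge\Gamma^{-O(1)}\min\{t,\lambda/R\}$.
\end{proposition}

\section{Bribery on Complete Networks}

\subsection{Hardness of approximation}

\begin{theorem}\label{th:banzhaf}
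There is a constant $c>0$ such that approximating \textbf{BMaxP} on complete networks with ratio $n^{-c}$ is NP-hard, even for polynomially bounded weights.
\end{theorem}

\begin{theorem}\label{th:noptas}
Consider \textbf{SMaxP} on complete networks.
\begin{enumerate}
\item[(i)] Unless $\mathrm{FPT}=\mathrm{W}[1]$, no polynomial-time algorithm has ratio $1/2+\varepsilon$ for a fixed $\varepsilon>0$, even if $W\le n^{\log\log n}$.
\item[(ii)] Under ETH there is no PTAS, even for polynomially bounded weights.
\end{enumerate}
\end{theorem}

Both proofs use the following selection problem. We are given $N>k\ge1$ \emph{items} $x_1,\dots,x_N\in\mathbb Z^D$, whose entries have absolute value at most $\Lambda$. The value of a set $Q$ of $k$ items is
\[
\val(Q)=\Big|\Big\{j\in\{1,\dots,D\}:\sum_{i\in Q}x_i(j)\ge0\Big\}\Big| .
\]
Sets of fewer than $k$ items have value $0$.

Our games will contain voters of weight $0$. To make all weights positive, multiply the weights and the quota by $n$, and then raise each zero weight to $1$. This preserves the winning coalitions under every delegation function, and it preserves $W/2<q\le W$.

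\paragraph{The gadget.}
Put $y_j=j+(kD+1)j^2$ for $0\le j\le D$, $y^*=ky_D+1$ and $U=2k\Lambda+1$. The lengths $L$ and $L'$ are chosen later. A \emph{ladder} is a path of voters, numbered from the top, each delegating to the one above. It has a set of positive integer \emph{levels}. Only the voters in positions $Ly$, for levels $y$, have nonzero weight. The game contains the following voters.
\begin{itemize}
\item The guru $r$. Below her hangs a \emph{reference ladder} with levels $y^*-ky_j$ for $1\le j\le D$. Its prefix up to level $y$ weighs $Uy$.
\item For each item $i$, a \emph{head} of weight $b$. Below her hangs a ladder with levels $y_1,\dots,y_D$, whose prefix up to level $y_j$ weighs $Uy_j+x_i(j)$.
\item Above each head, a private path of $L'$ voters of weight $0$, ending in a guru.
\end{itemize}
Prefix weights increase with the level because $U>2\Lambda$. We let $b$ be $Uy^*$ plus the total weight of all ladders.

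\begin{lemma}\label{lem:gadget}
Let $|Q|\le k$, let voters be alive independently with probability $p$, and put $z=p^L$ and $M=(D+1)^{k+1}$. Let $g_Q(z)$ be the probability that the longest alive prefixes of the reference ladder and of the ladders of $Q$ weigh at least $Uy^*$ in total. Then
\[
|g_Q(z)-\val(Q)z^{y^*}|\le Mz^{y^*+1}.
\]
\end{lemma}

\begin{proof}
For each ladder, record the largest level in its alive prefix, or $0$ if there is none. There are at most $M$ records. A record with sum $y$ has probability between $z^y(1-z)^{k+1}$ and $z^y$. Records with $y<y^*$ have weight at most $U(y^*-1)+k\Lambda<Uy^*$. Records with $y>y^*$ have total probability at most $Mz^{y^*+1}$.

Suppose $y=y^*$. Since $ky_D<y^*$, the reference level is nonzero, say $y^*-ky_j$ with $j\ge1$. Let the other levels be $y_{j_1},\dots,y_{j_k}$, padded with $y_0=0$ if $|Q|<k$. Then $\sum_iy_{j_i}=ky_j$. Reducing modulo $kD+1$ gives $\sum_ij_i=kj$, and then $\sum_ij_i^2=kj^2$. Hence all $j_i$ equal $j$, and $|Q|=k$. This record has weight $Uy^*+\sum_{i\in Q}x_i(j)$. So exactly $\val(Q)$ records with sum $y^*$ reach $Uy^*$. The claim follows since $D(k+1)\le M$.
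\end{proof}

By Lemma~\ref{lem:normal}, we may assume that a solution is a pair $(r,S)$ with $|S|\le k$. If $S$ contains voters of the zero-weight path above a head, replace them by that head. This leaves $Y_S$ unchanged and does not decrease $X_S$. We call the result a \emph{reduced} solution, and let $Q$ be the set of items whose heads lie in $S$.

\begin{proof}[Proof of Theorem~\ref{th:banzhaf}]
Let $w_r$ be the total weight of the other voters, and put $q=w_r+kb+Uy^*$. Every winning coalition contains $r$ and has at least $k$ active heads. At $p=1/2$, some unbribed head is active with probability at most $N2^{-L'}$. Up to this error, a reduced solution has $DB_r=2^{-k}g_Q(2^{-L})$ if $|Q|=k$, and $DB_r=0$ otherwise. Take $L=\lceil\log_2(4M)\rceil$ and $L'=k+Ly^*+\lceil\log_2(4N)\rceil$. Lemma~\ref{lem:gadget} gives
\begin{equation}\label{eq:db}
\big|2^{k+Ly^*}DB_r-\val(Q)\big|\le1/2 .
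\end{equation}
The number of voters and the weights are polynomial in $N$, $D$ and $\Lambda$.

We use the PCP theorem with its standard amplification by expander walks~\cite{ALMSS}. A 3SAT formula of size $\nu$ has a polynomial-time verifier with $R_0$ random strings, where $\nu\le R_0\le\nu^{O(1)}$. The verifier reads $O(\log\nu)$ bits of a proof of length $k=\nu^{O(1)}$, non-adaptively. It has completeness $1$ and soundness at most $1/\nu$.

Create an item for each pair (position, bit), so $N=2k$. Create a coordinate for each random string and each accepting answer pattern. Consider a coordinate whose pattern involves $u$ positions. The entry of an item there is $k-u$ if the item agrees with the pattern, $-k-u$ if it contradicts the pattern, and $-u$ if its position is not read. The sum over $k$ items is nonnegative iff they include all $u$ agreeing items and no contradicting one.

Given $Q$, fix a proof that follows $Q$ at each position where $Q$ has exactly one item. This proof is accepted on at least $\val(Q)$ random strings. Conversely, a proof that is always accepted gives a set of value $R_0$. So the best value is $R_0$ for satisfiable formulas and at most $R_0/\nu$ otherwise. By~\eqref{eq:db}, the optima differ by a factor of at least
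\[
\frac{R_0-1/2}{R_0/\nu+1/2}\ge\frac\nu3=n^{\Omega(1)} .
\]
Solutions can be evaluated in polynomial time, so the theorem follows.
\end{proof}

The Shapley-Shubik index integrates over all $p$, and Lemma~\ref{lem:gadget} is informative only when $p^L$ is small. We therefore add voters who make $r$ superfluous until $p^L$ is small, and who then become inactive almost simultaneously.

\begin{lemma}\label{lem:fuses}
Fix $\gamma\in(0,1)$. For every integer $f$ above a computable function of $k$ and $D$, one can extend the gadget to a game in which each reduced solution satisfies $|DS_r/C-\val(Q)|\le2\gamma$, where $C>0$ does not depend on the solution. The game has $W\le n^{O(1)}\Lambda$ and $e^f\le n\le g(k,D,f)N^{O(1)}$ for a computable function $g$.
\end{lemma}

\begin{proof}
Put $\kappa=\lceil\ln(M/\gamma)\rceil$, $F=\lceil e^{\kappa f}\rceil$, $F'=F+N+1$, $L=f(F'+k+1)$ and $L'=fNL$. Add $F'$ isolated gurus of weight $b$. Add $F$ \emph{fuses}: paths of $fL$ voters, in which the deepest voter (the \emph{end}) has weight $b$ and the others have weight $0$. Set $w_r=0$ and $q=(F'+k)b+Uy^*$. Then $q\le W<2F'b<2q$, and the size bounds hold. When reducing a solution, we also replace bribed voters of a fuse by its end.

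Call the voters of weight $b$ \emph{heavy}. To win, $F'+k$ active heavy voters are necessary and $F'+k+1$ are sufficient. We compute $L\cdot DS_r$ by substituting $u=Ls$ in~\eqref{eq:ds}. Below, $o(1)$ tends to $0$ as $f\to\infty$, at a computable rate that depends only on $k$, $D$ and $\gamma$.

For $u\le\kappa-f^{-1/2}$, the number of active unbribed ends is binomial with mean at least $e^{\sqrt f}/2$. It exceeds $2k$ with probability $1-o(1)$. All isolated gurus are alive with probability at least $1-\kappa/f$, and at most $k$ of them are bribed. So $Y_S\ge q$ with probability $1-o(1)$, and this range contributes $o(1)$. So does the range $|u-\kappa|\le f^{-1/2}$.

For larger $u$, an unbribed end or head is active with probability at most $Fe^{-fu}+Ne^{-fNu}$. This bound integrates to at most $3/f$. Outside this event we have $Y_S<q$. Moreover, $X_S+Y_S\ge q$ then holds iff $S$ consists of $k$ heads or ends, these voters and all isolated gurus are alive, and the event defining $g_Q$ occurs. If $S$ is not of this form, then $\val(Q)=0$ and $L\cdot DS_r=o(1)$. Otherwise, since $Me^{-u}\le\gamma$ for $u\ge\kappa$,
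\[
L\cdot DS_r=\int_\kappa^\infty e^{-u/f}g_Q(e^{-u})\,du+o(1)=(\val(Q)\pm\gamma)\frac{e^{-\kappa y^*}}{y^*}+o(1).
\]
For large $f$ the last error is at most $\gamma e^{-\kappa y^*}/y^*$. Take $C=e^{-\kappa y^*}/(Ly^*)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:noptas}]
(i) Given $N$ integers $c_i\in[-N^{2k},N^{2k}]$, deciding whether $k$ of them sum to zero is W[1]-hard with parameter $k$~\cite{ALW}. Take $D=2$ and $x_i=(c_i,-c_i)$. A set of $k$ items has value $2$ if its sum is zero, and value $1$ otherwise. Apply Lemma~\ref{lem:fuses} with $\gamma=\varepsilon/4$, where we may assume $\varepsilon\le1/2$. Since $(1/2+\varepsilon)(2-2\gamma)>1+2\gamma$, reducing an approximate solution reveals a zero sum whenever one exists. This is an FPT algorithm. As $W\le n^{O(k)}$ and $n\ge e^f$, a large $f$ ensures $W\le n^{\log\log n}$.

(ii) Guruswami et al.~\cite{GLRSW} proved the following under ETH. For some $\varepsilon_0>0$, no algorithm that is FPT in the number of variables distinguishes satisfiable systems of two-variable constraints from systems in which every assignment violates an $\varepsilon_0$ fraction of them. The alphabet $\Sigma=\{1,\dots,|\Sigma|\}$ is part of the input. After merging parallel constraints, rounding their multiplicities and decreasing $\varepsilon_0$, we may assume that the number of constraints is bounded in terms of the number of variables.

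Create an item for each value of each variable, and one for each satisfying pair of each constraint. Let $k$ be the number of variables plus the number of constraints. Let $n_v$ and $n_c$ count the items in $Q$ that belong to a variable $v$ and to a constraint $c$. For each $v$ occurring in $c$, consider
\[
\varphi_{c,v}(Q)=(4k|\Sigma|)^2(n_c-1)+4k|\Sigma|(n_v-1)+\Delta_{c,v}.
\]
Here $\Delta_{c,v}$ is the sum of the values given to $v$ by the chosen items of $c$, minus the same sum for the chosen items of $v$. This form vanishes iff $n_c=n_v=1$ and the two items agree. For $|Q|=k$, the number $k\varphi_{c,v}(Q)$ is a sum over $Q$ of polynomially bounded integers. Use $k\varphi_{c,v}$ and $-k\varphi_{c,v}$ as coordinates.

Then $D$ is four times the number of constraints, and $\val(Q)$ is $D$ minus the number of nonvanishing forms. So the best value is $D$ in the first case and at most $(1-\varepsilon_0/4)D$ in the second. By Lemma~\ref{lem:fuses} with $\gamma=\varepsilon_0/32$, a PTAS would distinguish the two cases in FPT time. The weights are polynomial in $n$.
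\end{proof}

\subsection{Approximation algorithms}

\paragraph{A polynomial-time algorithm.}

\begin{theorem}\label{th:polylog}
For $k\ge3$ and weights in binary, \textbf{SMaxP} on complete networks has a deterministic polynomial-time algorithm with ratio $\Omega((\log n)^{-c})$ for an absolute constant $c$.
\end{theorem}

Section~\ref{sec:critical} handles instances whose optimum is not much larger than $m$. For the others, it is enough to maximize $A$. We do this with truncated sizes, a standard device in stochastic packing.

\begin{lemma}\label{lem:life}
For $k\ge1$ and each $a$, one can find in polynomial time a feasible pair $(a,S')$ such that $A(a,S')=\Omega(A(a,S)/\log n)$ for every feasible pair $(a,S)$.
\end{lemma}

\begin{proof}
Let $q'$ be $q$ minus the weight of $P_a$. If $q'\le0$, then $A$ does not depend on $S$, so assume $q'\ge1$. Delete $P_a$ from the forest of $(a,S)$. Then $X+Y\ge q$ iff the active weight of the remaining forest is at least $q'$.

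For $h\le n$, call a voter \emph{kept} if her depth in this forest is at most $h$. Let $W'$ be the total kept weight and $W_j$ the kept weight in the subtree of $j$. Call $(S,h,x)$ \emph{admissible} if $x\in\{1,2,4,\dots\}$ and $x\le W'-q'+1$. Put $\Phi=\sum_j\min\{1,W_j/x\}$.

For an admissible triple, the active weight falls below $q'$ only if the terms of $\Phi$ that belong to failed voters sum to at least $1$. At time $s$ this has probability at most $s\Phi$. Hence
\begin{equation}\label{eq:phi}
A(a,S)\ge\frac1{4(\Phi+\ell)} .
\end{equation}

Conversely, fix $S$ and put $A=A(a,S)$ and $s=A/2$. The integrand of $A$ is at least $1/2$ at $s$, since otherwise~\eqref{eq:nbu} would make the integral smaller than $2s$. Take $h=\min\{n,\lceil\ln(4n)/s\rceil\}$. With probability at least $3/4$, only kept voters are active at time $s$. So the time $\tau$ at which the active kept weight falls below $q'$ exceeds $s$ with probability at least $1/4$. In particular $W'\ge q'$, and we take the largest admissible $x$.

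Before $\tau$, less than $2x$ kept weight is lost. Charge each failure the minimum of $1$ and the kept weight it deactivates divided by $x$. The charges up to and including $\tau$ total at most $3$. They accrue at rate at least $\Phi-2h$, because each kept voter occurs in at most $h$ of the sums $W_j$. Thus $(\Phi-2h)\E\tau\le3$, which gives $\Phi=O(\log n)/A$. Recall also that $\ell\le1/A$.

By~\eqref{eq:phi}, it now suffices to minimize $\Phi$ within additive error $1$ over admissible triples with $(a,S)$ feasible. Try all $h$ and $x$, and round each $w_v/x$ up to a multiple of $n^{-2}$. Use dynamic programming on the original forest without $P_a$, merging children one at a time. The state at $j$ consists of her depth after the bribery, the number of bribes used in her subtree, the rounded value of $\min\{1,W_j/x\}$, and the rounded partial sum of $\Phi$. There are polynomially many states. For each, store the largest exact kept weight, which decides admissibility at the end.
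\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:polylog}]
Put $\Gamma=\lceil\Gamma_0\ln n\rceil$ and $K=\max\{k+1,\Gamma^5\}$. The candidates are the pairs $(r,S)$ with $|S|\le2$, the pairs given by Lemma~\ref{lem:life}, and, if $K=k+1$, the pairs $(r,\hat S)$ for all grid points. They are all feasible. Let $\mathrm{ALG}$ be their largest value. Lemmas~\ref{lem:median} and~\ref{lem:life}, applied to the voter $a$ of an optimal pair, give
\begin{equation}\label{eq:alg1}
2\,\mathrm{ALG}+2m=\Omega(\OPT/\log n).
\end{equation}
We claim that also
\begin{equation}\label{eq:alg2}
\mathrm{ALG}\ge\Gamma^{-O(1)}\min\{m,\OPT\}.
\end{equation}
We may assume $m>0$. If $K=k+1$, the claim follows from Proposition~\ref{pr:many} and Lemma~\ref{lem:normal}. Otherwise $\mu\le(K+1)\lambda=O(\Gamma^5\lambda)$, so Proposition~\ref{pr:two} gives $\mathrm{ALG}\ge\Gamma^{-O(1)}\min\{t,\mu/R\}$. By Proposition~\ref{pr:many}, either $\mu/R>t/\Gamma^{12}$ or $\OPT\le2\mu/R$. This proves~\eqref{eq:alg2}.

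By~\eqref{eq:alg1}, either $\mathrm{ALG}$ or $m$ is $\Omega(\OPT/\log n)$. With~\eqref{eq:alg2}, this gives $\mathrm{ALG}\ge\Gamma^{-O(1)}\OPT$. Finally, $\mathrm{ALG}\ge n^{-O(1)}$. This follows from Proposition~\ref{pr:two} if $m>0$, and from $DS(\emptyset)=A(r,\emptyset)\ge1/n$ if $m=0$. So Lemma~\ref{lem:eval} identifies a candidate of value at least $\mathrm{ALG}/2$ in polynomial time.
\end{proof}

\paragraph{An approximation scheme.}

\begin{theorem}\label{th:qptas}
For every budget and every $\varepsilon\in(0,1)$, \textbf{SMaxP} on complete networks has a deterministic algorithm with ratio $1-\varepsilon$ and running time $\exp(\mathrm{poly}(\log W,1/\varepsilon))$.
\end{theorem}

We first obtain an error that is small relative to $A$.

\begin{lemma}\label{lem:additive}
For $\eta\in(0,1)$, one can list feasible pairs in time $\exp(\mathrm{poly}(\log W,1/\eta))$ such that, for every feasible pair $(a,S)$, some listed pair has value at least $DS(a,S)-O(\eta)A(a,S)$.
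\end{lemma}

\begin{proof}
Put $A=A(a,S)\in[1/n,1]$. By enumeration, we may assume that we know $a$ and a number $\Delta\in[\eta A/2,\eta A]$.

\emph{Few times suffice.} Let $M=\lceil8/\eta^2\rceil$. The integrand of $A$ is at most $1/2$ at time $2A$. By~\eqref{eq:nbu}, times beyond $M\Delta\ge4A/\eta$ contribute $O(\eta A)$ to $DS(a,S)$. For any pair, the integrand in~\eqref{eq:ds} is nonnegative and is a difference of two monotone functions with values in $[0,1]$. So its integral over $[0,M\Delta]$ is within $O(\Delta)$ of its Riemann sum at the times $s_i=i\Delta$, $1\le i\le M$. It therefore suffices to list a feasible pair $(a,S')$ for which all probabilities $\Pr[Y(s_i)\ge q]$ and $\Pr[X(s_i)+Y(s_i)\ge q]$ are within $O(1/M)$ of those for $(a,S)$.

\emph{Few frequencies suffice.} Expand the indicator of $\{q,\dots,W\}$ on $\{0,\dots,W\}$ as $\sum_\zeta c_\zeta\zeta^x$, where $\zeta$ runs over the $(W+1)$-th roots of unity. Since this set is an interval, $L:=\sum_\zeta|c_\zeta|=O(\log W)$. Draw $\zeta$ with probability $|c_\zeta|/L$. Then $L\zeta^xc_\zeta/|c_\zeta|$ is an unbiased estimate of the indicator, of modulus $L$. By Hoeffding's inequality and a union bound, some average of $O(L^2M^2\log W)$ such estimates is within $1/M$ of the indicator at every $x$. Let $\Theta$ be the set of roots that it uses. We try all sets of this size.

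The average has coefficients of total modulus at most $L$, and $X$ and $Y$ are independent. It therefore suffices to match $\E\zeta^{X(s_i)}$ and $\E\zeta^{Y(s_i)}$ within $O(1/(LM))$, for all $i\le M$ and $\zeta\in\Theta$.

\emph{Dynamic programming.} Delete $P_a$ and process the original forest from the leaves upward. For a partial solution and each $(i,\zeta)$, store two numbers $(\phi,\psi)$. They are the expectations of $\zeta^x$ when $x$ is, respectively, the active weight still attached to the top of the processed part, and the active weight already sent to $r$. The empty part has $(1,1)$. With $p=e^{-s_i}$, there are three operations.
\begin{itemize}
\item Joining two disjoint parts multiplies the two pairs coordinatewise.
\item Adding the parent $v$ maps $(\phi,\psi)$ to $(1-p+p\zeta^{w_v}\phi,\psi)$.
\item Bribing the voter just added maps $(\phi,\psi)$ to $(1,\phi\psi)$ and costs $1$. For children of $r$, this step is compulsory and free.
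\end{itemize}
When all trees have been joined, $\phi$ and $\psi$ equal $\E\zeta^{Y(s_i)}$ and $\E\zeta^{X(s_i)}$, up to fixed factors of modulus $1$ that account for $P_a$.

After each of the $O(n)$ stages, keep one partial solution for each cost and each cell of a grid of mesh $1/(nLM)$ in all stored coordinates. Arithmetic is done to finer precision than this mesh. All numbers lie in the unit disk. So in each operation, the sum of the errors in $\phi$ and $\psi$ is at most the sum of the errors in the inputs. By induction, a solution of cost at most that of $(a,S)$ survives with error $O(1/(LM))$. There are $(nLM)^{O(M|\Theta|)}$ cells, and $n\le W$, which gives the running time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:qptas}]
Put $\Gamma=\lceil\Gamma_0(\ln n+1/\varepsilon)\rceil$. We list feasible pairs, evaluate each exactly in time polynomial in $W$, and return the best. If $k+1<\Gamma^5$, we list all $n^{O(\Gamma^5)}$ feasible pairs. Otherwise we list the pairs $(r,\hat S)$ of Proposition~\ref{pr:many} with $K=k+1$, together with those of Lemma~\ref{lem:additive} with $\eta=\Gamma^{-23}$.

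If $m>0$ and case (ii) of Proposition~\ref{pr:many} holds, then $DS(\hat S)\ge(1-O(1/\Gamma))\OPT$ by Lemma~\ref{lem:normal}. In all other cases $m=O(\Gamma^{22}\OPT)$. By Lemma~\ref{lem:median}, an optimal pair then has $A\le2\,\OPT+2m=O(\Gamma^{22}\OPT)$. So Lemma~\ref{lem:additive} loses only $O(\OPT/\Gamma)$. For large $\Gamma_0$, the loss in both cases is at most $\varepsilon\,\OPT$.
\end{proof}

\section{Conclusion}

On complete networks with polynomially bounded weights, Shapley-Shubik bribery has a QPTAS and, under ETH, no PTAS. Banzhaf bribery is NP-hard to approximate within some polynomial factor in the same setting. The choice of power measure thus decides how well a briber can optimize.

Several questions remain. The exponent in Theorem~\ref{th:polylog} is large, and we do not know whether a constant ratio is achievable in polynomial time. For the Banzhaf measure, a gap remains between our polynomial hardness and the exponential guarantee of~\cite{DDG}. Finally, our reductions use unequal weights, so a PTAS for unit weights is not excluded.

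\begin{thebibliography}{99}
\bibitem{ALW} A. Abboud, K. Lewi, and R. Williams. Losing weight by gaining edges. ESA 2014. arXiv:1311.3054.
\bibitem{Alouf} S. Alouf-Heffetz, T. Inamdar, P. Jain, Y. More, and N. Talmon. Controlling delegations in liquid democracy. arXiv:2403.07558, 2024.
\bibitem{ALMSS} S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM} 45, 1998.
\bibitem{Behrend} F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. \emph{PNAS} 32, 1946.
\bibitem{Bentert} M. Bentert, N. Boehmer, M. Rymar, and H. Tannenberg. Who won? Winner determination and robustness in liquid democracy. arXiv:2205.05482, 2022.
\bibitem{Boldi} P. Boldi, F. Bonchi, C. Castillo, and S. Vigna. Viscous democracy for social networks. \emph{Commun. ACM} 54, 2011.
\bibitem{BS} J. Bruck and R. Smolensky. Polynomial threshold functions, $AC^0$ functions, and spectral norms. \emph{SIAM J. Comput.} 21, 1992.
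\bibitem{DDG} G. D'Angelo, E. Delfaraz, and H. Gilbert. Computation and bribery of voting power in delegative simple games. arXiv preprint, 2021.
\bibitem{De} A. De. Boolean function analysis meets stochastic optimization: an approximation scheme for stochastic knapsack. SODA 2018.
\bibitem{GKM} P. Gopalan, A. Klivans, R. Meka, D. \v{S}tefankovi\v{c}, S. Vempala, and E. Vigoda. An FPTAS for \#Knapsack and related counting problems. FOCS 2011.
\bibitem{Grossi} D. Grossi, A. Nitsche, G. Papasotiropoulos, O. Skibski, P. Skowron, and T. W\c{a}s. Power in liquid democracy: a network centrality approach. arXiv:2608.13188, 2026.
\bibitem{GLRSW} V. Guruswami, B. Lin, X. Ren, Y. Sun, and K. Wu. Parameterized inapproximability hypothesis under ETH. arXiv:2311.16587; STOC 2024.
\bibitem{LD} J. Li and A. Deshpande. Maximizing expected utility for stochastic combinatorial optimization problems. FOCS 2011.
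\bibitem{LY} J. Li and W. Yuan. Stochastic combinatorial optimization via Poisson approximation. STOC 2013.
\bibitem{Neyman} A. Neyman. Renewal theory for sampling without replacement. \emph{Ann. Probab.} 10, 1982.
\bibitem{Owen} G. Owen. Multilinear extensions of games. \emph{Management Science} 18, 1972.
\bibitem{ZG} Y. Zhang and D. Grossi. Power in liquid democracy. AAAI 2021.
\end{thebibliography}

\appendix
\section{Deferred proofs from Section~\ref{sec:prop}}

We keep the setting of Section~\ref{sec:critical}. Put $t_i=(1+i\delta)t$ and $I=[t_{-3},t_3]$. A quantity is \emph{negligible} if it is at most $(n\Gamma)^{O(1)}e^{-\Gamma}$. For large $\Gamma_0$, it is smaller than each of the fixed powers of $1/(n\Gamma)$ used below. An event holds \emph{w.h.p.} if its complement has negligible probability. We use three facts.

\begin{itemize}
\item[(F1)] W.h.p., no delegation path of more than $2\Gamma/t$ mortal voters is entirely alive at time $t_{-3}$. Also, for $s\in I$ and $h\ge0$, we have $e^{-sh}=(1\pm O(\delta\Gamma))e^{-th}\pm e^{-\Gamma}$, as one sees by comparing $h$ with $2\Gamma/t$. Hence the means of $Z_j^S$ and $\rho_S$ vary over $I$ by a factor $1\pm O(\delta\Gamma)$, up to negligible terms.
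\item[(F2)] When an active outside voter $j$ fails, $Y_S$ drops by $Z_j^S$. The sum of $Z_j^S$ over these voters is $\rho_S$. So $Y_S(s)+\int_0^s\rho_S$ is a martingale. The process $\rho_S$ is non-increasing, and $\rho_S\le\rho_\emptyset$.
\item[(F3)] Consider a sum of at most $n$ independent variables in $[0,n^2]$, each w.h.p. at most $J$, where $J\ge1$. If its mean is at most $M$, then it is w.h.p. within $O(\sqrt{\Gamma JM}+\Gamma J)$ of its mean. This is Bernstein's inequality after truncation at $J$.
\end{itemize}

\begin{lemma}\label{lem:tail}
Let $z\ge\Gamma^{-4}$. If $\E Z^S_j(t)\le z$ for all voters $j$ of a tree, then w.h.p. $Z^S_j(t_{-3})\le z\Gamma^2$ for all of them.
\end{lemma}

\begin{proof}
Work at time $t_{-3}$ and drop $S$. Put $p=e^{-t_{-3}}$ and $z_j=\E Z_j$. By (F1), $z_j\le2z$. Let $n_j$ be the size of the subtree of $j$, and put
\[
\theta=\frac1{6z\log_2(2n)},\qquad\kappa_j=\exp\big(4\theta z\log_2(2n_j)\big)<2 .
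\]
We prove by induction that $b_j:=\E e^{\theta Z_j}-1\le\kappa_j\theta z_j$. With $c$ running over the children of $j$,
\[
z_j=w_j+p\sum_cz_c,\qquad1+b_j=e^{\theta w_j}\prod_c(1+pb_c)\le e^{2\theta z_j}\le e^{4\theta z}.
\]
Let $c_0$ be a child with the largest subtree; for a leaf, omit its term. Separating its factor and using $1-e^{-x}\le x$, we get
\[
b_j\le pb_{c_0}+e^{4\theta z}\Big(\theta w_j+p\sum_{c\ne c_0}b_c\Big).
\]
Every $c\ne c_0$ has $n_c\le n_j/2$, so $e^{4\theta z}\kappa_c\le\kappa_j$. Also $\kappa_{c_0}\le\kappa_j$ and $e^{4\theta z}\le\kappa_j$. This completes the induction. Thus $\E e^{\theta Z_j}\le2$, and $\Pr[Z_j>z\Gamma^2]\le2e^{-\theta z\Gamma^2}\le2e^{-\Gamma}$.
\end{proof}

In particular, w.h.p. $Z_j^\emptyset\le\lambda\Gamma^2$ on $I$ for all $j$. The same bound holds for $Z_j^S\le Z_j^\emptyset$ when $j\ne r$. The next lemma shows that $r$ has power whenever her weight can cover the amount by which $Y_S$ first drops below the quota.

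\begin{lemma}\label{lem:dwell}
Let $\sigma=\inf\{s:Y_S(s)<q\}$, $y\ge0$ and $g>0$. Suppose that
\[
\Pr[X_S(t_2)\ge y+g]\ge\alpha\qquad\text{and}\qquad\Pr\big[\sigma\in[t_{-1},t_1],\ Y_S(\sigma)<q-y\big]\le\delta/64 .
\]
Then $DS(S)=\Omega(\alpha\delta^2\min\{t,g/R\})$.
\end{lemma}

\begin{proof}
Since $Y_S\le Y_\emptyset\le X_S+Y_S$, we have $\sigma\le T$, and $r$ is a swing throughout $[\sigma,T)$. If $\Pr[\sigma<t_{-1},\,T>t]\ge\delta/16$, then $DS(S)=\Omega(\delta^2t)$ and we are done. Otherwise~\eqref{eq:window} gives $\Pr[\sigma\in[t_{-1},t_1]]\ge\delta/16$.

Put $u=\delta\min\{t,g/R\}/128$. By (F2), optional stopping and (F1),
\[
\E\big[Y_S(\sigma)-Y_S(\sigma+u);\ \sigma\in[t_{-1},t_1]\big]\le u\,\E\rho_S(t_{-1})\le2uR\le g\delta/64 .
\]
So with probability at least $\delta/32$, both $\sigma\in[t_{-1},t_1]$ and $Y_S(\sigma+u)\ge q-y-g$ hold. Independently, $X_S(t_2)\ge y+g$ with probability at least $\alpha$. When all this happens, $r$ is a swing throughout $[\sigma,\sigma+u]\subseteq[0,t_2]$. The claim follows from~\eqref{eq:ds}.
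\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:many}]
We have $\mu\ge\mu(\emptyset)$, and $\mu\ge\mu(\{j\})\ge e^{-t}\E Z_j^\emptyset(t)$ for $j\ne r$. Hence $1\le\lambda\le e^3\mu$.

\emph{The construction.} For any size limit, $\mu(S)$ can be maximized by dynamic programming on the forest. The state at a voter is her distance to $r$ after the bribery (possibly infinite) and the number of bribes used in her subtree.

Start with $H=\emptyset$ and visit the voters $j\ne r$, children before parents. Add $j$ to $H$ whenever $\E Z_j^H(t)>\mu/\Gamma^3$. The subtrees cut off in this way are disjoint, and each contributes more than $e^{-3}\mu/\Gamma^3$ to $\mu(H)$. So $|H|\le e^3\Gamma^3\le K/\Gamma$, since otherwise the first $\lfloor e^3\Gamma^3\rfloor+1$ of them would contradict the definition of $\mu$. By Lemma~\ref{lem:tail}, for each $S\supseteq H$,
\begin{equation}\label{eq:jumps}
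\text{w.h.p. all jumps of $Y_S$ in $I$ are at most }\mu/\Gamma .
\end{equation}
Let $\hat S$ be the union of $H$ and a set of size at most $K-|H|-2$ that maximizes $\mu(\cdot)$.

The contribution of a voter to $\mu(S)$ is determined by the nearest voter on her chain who is in $S$ or is a child of $r$. Hence a random subset of $S$ of size $i$ retains at least an $i/|S|$ fraction of $\mu(S)$ in expectation. It follows that
\begin{equation}\label{eq:concave}
\mu(\hat S)\ge(1-O(1/\Gamma))\mu,\qquad\mu(S\cup H)\le(1+1/\Gamma)\mu\quad\text{for }|S|\le K .
\end{equation}
If $\mu(S)\le2\mu$, then Lemma~\ref{lem:tail} applied to the tree of $r$ shows that w.h.p. $X_S(t_{-3})=O(\mu\Gamma^2)$.

\emph{Case (i).} The variable $X_{\hat S}(t_2)$ has mean at least $\mu/2$ and is w.h.p. $O(\mu\Gamma^2)$. So it is at least $\mu/4$ with probability $\Omega(\Gamma^{-2})$. By~\eqref{eq:jumps}, Lemma~\ref{lem:dwell} applies with $y=g=\mu/8$. It gives $DS(\hat S)=\Omega(\Gamma^{-10}\min\{t,\mu/R\})=\Omega(m/\Gamma^{22})$.

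\emph{Case (ii).} By~\eqref{eq:concave} and the monotonicity of $DS$, it suffices to prove that
\begin{equation}\label{eq:linear}
DS(S)=e^{-t}\,\frac{\mu(S)\pm O(\mu/\Gamma)}R\qquad\text{whenever }S\supseteq H\text{ and }\mu(S)\le2\mu .
\end{equation}
Put $\xi=\delta Rt$. The first two steps below apply both to such an $S$ and to $S=\emptyset$.

\emph{Step 1: the rate is nearly constant.} The voters that $S$ moves inside contribute at most $\mu(S)\le2\mu$ to $\E Y_\emptyset(t)$. By (F1), they contribute $O(\mu\Gamma/t)=O(R/\Gamma^{11})$ to $\E\rho_\emptyset(t)$. Also $R\ge\Gamma^{12}\mu/t=\Omega(\Gamma^{12})$. Hence $\E\rho_S=(1\pm O(1/\Gamma))R$ on $I$. Each outside tree contributes w.h.p. $O(\mu\Gamma^3/t)=O(R/\Gamma^9)$ to $\rho_S$. Applying (F3) at both ends of $I$ and using monotonicity, we find that
\begin{equation}\label{eq:rate}
\text{w.h.p. }\rho_S=(1\pm O(1/\Gamma))R\text{ throughout }I .
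\end{equation}

\emph{Step 2: $Y_S$ is concentrated.} Call an outside voter \emph{shallow} if $h(v)\le1/t$, and \emph{deep} otherwise. For $s\in I$, the variable $Y_S(s)$ is a constant, minus the inactive shallow weight, plus the active deep weight. Both random terms have mean $O(Rt)$. Indeed, $1-e^{-sh}=O(the^{-sh})$ for $h\le1/t$, and $e^{-sh}\le the^{-sh}$ for $h>1/t$. The shallow weight of an outside tree is at most $e\lambda$, and its active weight is w.h.p. at most $\lambda\Gamma^2$. By (F3), w.h.p.
\[
|Y_S(s)-\E Y_S(s)|=O\big(\sqrt{\Gamma^3\mu Rt}+\Gamma^3\mu\big)\le\xi/10 .
\]

\emph{Step 3: swings occur only in $I$.} By~\eqref{eq:window}, the event $Y_\emptyset(t)\ge q>Y_\emptyset(t_1)$ has probability at least $\delta/8$. By Step 1, the means of $Y_\emptyset$ and $Y_S$ decrease by $(1\pm0.1)\xi$ on each interval $[t_i,t_{i+1}]\subseteq I$. With Step 2, this gives $|\E Y_\emptyset(t)-q|\le1.2\xi$, and hence $|\E Y_S(t)-q|\le1.3\xi$. Consequently, w.h.p.
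\[
Y_S(t_{-3})\ge q,\qquad Y_S(t_3)<q-\xi,\qquad X_S(t_{-3})\le\xi .
\]
On this event, $r$ is a swing only at times in $I$.

\emph{Step 4: the duration of the swing.} For $x\in[0,\xi]$, let $\sigma_x$ be the first time in $I$ at which $Y_S<q-x$, or $t_3$ if there is none. By Step 3 and~\eqref{eq:jumps}, w.h.p. $Y_S(\sigma_0)-Y_S(\sigma_x)=x\pm\mu/\Gamma$. By optional stopping, this difference has the same mean as $\int_{\sigma_0}^{\sigma_x}\rho_S$. So~\eqref{eq:rate} gives
\[
\E[\sigma_x-\sigma_0]=\frac{x\pm O((x+\mu)/\Gamma)}R .
\]
The time in $I$ during which $r$ is a swing lies between the values of $\sigma_x-\sigma_0$ for $x=X_S(t_3)$ and $x=X_S(t_{-3})$. These two variables are independent of $Y_S$, are w.h.p. at most $\xi$, and have mean $\mu(S)\pm O(\mu/\Gamma)$ by (F1). Finally, $e^{-s}=(1\pm O(\delta))e^{-t}$ on $I$. Substituting in~\eqref{eq:ds} proves~\eqref{eq:linear}.
\end{proof}

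\begin{proof}[Proof of Proposition~\ref{pr:two}]
Unless a time is indicated, variables are evaluated at $t_{-3}$. Put $\beta=\Gamma^{-17}$ and $J=\lambda\Gamma^2$. The \emph{top value} of a variable $Z$ is the largest $y$ with $\Pr[Z\ge y]\ge\beta$. It satisfies $\Pr[Z>y]<\beta$.

\emph{The two bribes.} Let $j_1\in V$ maximize the top value of $Z_j^\emptyset$, and call this value $y_1$. Up to a negligible term, $\lambda\le y_1+\beta J$. Hence $y_1\ge\lambda/2$. Put $S_1=\{j_1\}\setminus\{r\}$. Among the voters who are outside under $S_1$, let $j_2$ maximize the top value of $Z_j^{S_1}$, and call this value $y$. Put $S=S_1\cup\{j_2\}$. If nobody is outside, put $S=S_1$ and $y=0$.

The two chosen subtrees are disjoint. With probability $\Omega(\beta^2)$, their roots are alive, their total active weight lies between $y+\lambda/2$ and $2J$, and the event in (F1) holds. Conditionally on this, they lose an expected weight $O(J\delta\Gamma)=O(\lambda/\Gamma)$ by time $t_2$. Hence $\Pr[X_S(t_2)\ge y+3\lambda/8]=\Omega(\beta^2)$.

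Call an outside voter $i$ \emph{bad} if, at time $t_{-3}$, she is active and $Z_i^S>y+\lambda/4$. Let $\sigma$ be as in Lemma~\ref{lem:dwell}. By that lemma, applied with $y+\lambda/4$ in place of $y$ and with $g=\lambda/8$, it remains to prove that
\begin{equation}\label{eq:bad}
\Pr\big[\sigma\in[t_{-1},t_1]\text{ and a bad voter fails at time }\sigma\big]\le\delta/64 .
\end{equation}

\emph{Bad voters are rare.} We drop the superscript $S$. Put $\lambda'=\lambda/\Gamma^8$, and call $j$ \emph{large} if $\E Z_j\ge\lambda'$. Fix an outside voter $i$ and treat her as a guru who never fails. For $v$ in her subtree, let $j(v)$ be the first large voter on the path from $i$ down to $v$, if there is one. Let $Z'_v$ be the part of $Z_i$ that comes from outside the subtree of $j(v)$. If $j(v)$ does not exist, put $Z'_v=Z_i$.

Suppose that $v$ is within distance $2\Gamma/t$ of $i$; the other voters contribute negligibly below. Take the path from $i$ down to $j(v)$, excluding $j(v)$, or down to $v$ if $j(v)$ does not exist. Split it into $O(\Gamma)$ segments, each lying within distance $1/t$ of its top voter. That top voter is not large. So, given that $v$ is active, a segment and the subtrees hanging off it have expected active weight at most $e\lambda'$. Markov's inequality gives
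\[
\Pr[Z'_v>\lambda/4\mid v\text{ active}]=O(\Gamma\lambda'/\lambda)=O(\Gamma^{-7}).
\]
If $Z'_v\le\lambda/4$ and $Z_i>y+\lambda/4$, then $j(v)$ exists and $Z_{j(v)}>y$. Summing over $v$ with weights $w_v$, we get, up to negligible terms,
\[
\E[Z_i;\ Z_i>y+\lambda/4]\le O(\Gamma^{-7})\E Z_i+\sum_jp_j\,\E[Z_j;\ Z_j>y].
\]
Here $j$ runs over the topmost large voters in the subtree of $i$, and $p_j$ is the probability that $j$ is active. We have $\sum_jp_j\le\E Z_i/\lambda'$. By the choice of $j_2$, each last factor is at most $\beta J$ plus a negligible term. So the right-hand side is $O(\Gamma^{-7})\E Z_i$, again up to negligible terms.

Now multiply by the probability that $i$ is active, sum over $i$, and use (F2). With $R'=\E\rho_S(t_{-3})$, the number $N$ of bad voters satisfies $\E N=O(\Gamma^{-7}R'/\lambda)$, up to a negligible term.

\emph{Proof of~\eqref{eq:bad}.} If $R't\le\lambda\Gamma^5$, then some bad voter fails during $I$ with probability at most $6\delta t\,\E N=O(\delta/\Gamma^2)$, and we are done.

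Otherwise, each outside tree contributes w.h.p. at most $2J\Gamma/t\le2R'/\Gamma^2$ to $\rho_S$. By (F1) and (F3), w.h.p. $\rho_S\ge R'/2$ throughout $I$. Condition on the state at time $t_{-3}$, which determines $N$. We may assume that $\sigma>t_{-3}$ and that $Z_j\le J$ for all outside $j$. Let $\sigma'$ be the first time from $t_{-3}$ on at which $Y_S<q+J$. Then $\sigma'<\sigma$ and $Y_S(\sigma')-Y_S(\sigma)\le2J$. By (F2), the conditional mean of $\int_{\sigma'}^\sigma\rho_S$ is at most $2J$.

Let $\tau$ be the length of $(\sigma',\sigma]\cap I$. W.h.p. $\tau\le(2/R')\int_{\sigma'}^\sigma\rho_S$. Bad voters fail at total rate at most $N$. So, up to negligible terms, the probability in~\eqref{eq:bad} is at most
\[
\E[N\tau]\le\frac{4J}{R'}\,\E N=O(\Gamma^{-5}).
\]
For large $\Gamma_0$, this is less than $\delta/64$.
\end{proof}

\end{document}
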